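# On the Completeness of Wavelet Thresholding under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet coefficients are observed with $N(0,1/N)$ errors whose joint law is arbitrary, and the risk is maximized over all joint laws. We show that the estimates of Delyon and Juditsky, with thresholds $\sqrt{K(j-j_0)_+/N}$ and $K$ large enough, form a complete class up to a constant. For a given Besov or Triebel–Lizorkin loss with finite integrability index, every estimate with finite positive risk at zero is matched by one of them, simultaneously on all solid classes invariant under dyadic shifts. For the mean squared error the factor tends to 1 as $K\downarrow 2d\ln 2$, apart from an additive multiple of the competitor's risk at zero. On Besov balls in the dense zone we find the exact asymptotic price of adaptation. It is logarithmic, and an estimate protected against dependence at the zero signal pays a price of this order even under white noise. For jointly Gaussian errors with correlations at most $\rho$ in absolute value, adaptation is free if and only if $\rho\ln N$ is bounded.

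## 1. INTRODUCTION

Let $(\psi_{jk})$ be a periodized orthonormal system on $[0,1]^d$, built from bounded compactly supported wavelets, and let

$$f=\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk}.$$

The mean of $f$ is regarded as known and is omitted. Level $j$ contains $n_j=(2^d-1)2^{jd}$ coefficients. We observe

$$y_{jk}=\beta_{jk}+N^{-1/2}\xi_{jk},\qquad \xi_{jk}\sim N(0,1),\tag{1}$$

and assume nothing about the joint law of the errors.

Delyon and Juditsky [7] studied the estimates

$$\tilde\beta_{jk}=\delta(y_{jk},N^{-1/2}\lambda_j),\qquad \lambda_j=\sqrt{K(j-j_0)_+},\tag{2}$$

where $\delta(x,\lambda)=x1_{|x|\ge\lambda}$ or $\delta(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$. With $j_0$ tuned to the smoothness of $f$, these thresholds remove a logarithmic factor from the earlier risk bounds over Besov balls. Their main theorem constrains each error separately, so it applies to (1) under any dependence. Its drawback is the need to know $j_0$, for which they propose a data-driven choice.

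For independent errors this drawback can be overcome. Adaptation without a logarithm was obtained by Donoho and Johnstone [9] and Juditsky [13], and with exact constants by Zhang [18]. Correlated errors with additional structure are treated in [11, 12], and sparse estimation in equicorrelated noise in [14]. In the other direction, Cai [5] proved that rules acting on each coefficient separately must lose a logarithm when they adapt. A related observation on thresholds is Remark 2.6 in [2]. These two results are the closest to ours, and both restrict the form of the estimate.

Here we ask how far (2) can be improved by an arbitrary estimate when, as in [7], only the marginal laws are known. Theorem 1 shows that on solid, shift-invariant classes the gain is at most a constant. The risk of a competitor at the single point $f=0$ determines a value of $j_0$, and (2) with this $j_0$ matches the competitor on all such classes at once. Block rules, tree rules and data-driven choices of $j_0$ are all among the competitors.

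The shape of the thresholds has a simple explanation. Let an estimate have mean squared error $V/N$ at zero. Consider a signal with $m\gg V$ coefficients of size $t/\sqrt N$ on level $j$. If the noise imitates a random shift of this signal with probability somewhat larger than $V/m$, the estimate has to ignore the signal. A given coordinate takes part in the imitation with probability about $(V/m)(m/n_j)$. Gaussian marginals allow this as long as $e^{-t^2/2}\gtrsim V/n_j$. The number $m$ has cancelled, and for $V=2^{j_0d}$ the boundary is $t^2\approx 2d\ln2\,(j-j_0)$.

Several of our tools are borrowed. The modulus $\Omega$ below comes from the optimal recovery approach of [10]. Comparing the risks at two points goes back to Lepski [16] and Brown and Low [4]. Concentrating the tails of given marginals on a chosen event is familiar from the theory of maximal dependence [15]. The estimates of Section 3 modify the step-up thresholding of [1].

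Section 2 contains the completeness theorems. Section 3 determines the price of adaptation and gives a counterpart for density estimation. The proofs are collected in Section 4.

## 2. STATISTICS OF INVARIANT CLASSES

### 2.1. *Classes, Losses and Noise Laws*

For $x\in R^n$ write $|x|_p=(n^{-1}\sum_k|x_k|^p)^{1/p}$, and let

$$J_{spq}(\beta)=\Big(\sum_{j\ge0}\big(2^{j(s+d/2)}|\beta_{j\cdot}|_p\big)^q\Big)^{1/q},$$

with maxima for infinite indices. Up to a constant factor this is the usual Besov sequence norm. Fix $\sigma\ge0$ and $0<\pi,r<\infty$, and put

$$\gamma=(\sigma+d/2)\ln2,\qquad w_j=e^{\gamma j}\quad(j\in R),\qquad \bar r=\max(r,\pi),\qquad \underline r=\min(r,\pi).$$

Let $G$ be a group of permutations of the indices which preserves every level and is transitive on it. The main example is the group of *dyadic shifts*. It is generated by digitwise addition modulo 2 of points of $[0,1)^d$, acting on dyadic cubes, and by permutations of the $2^d-1$ wavelet types.

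*Assumption 1.* The class $\mathscr F$ is nonempty, $G$-invariant and solid. Solid means that if $\beta\in\mathscr F$ and $|\beta'_{jk}|\le|\beta_{jk}|$ for all $j,k$, then $\beta'\in\mathscr F$.

*Assumption 2.* The loss $\|\cdot\|$ takes values in $[0,\infty]$ and is homogeneous, $G$-invariant and nondecreasing in each $|\beta_{jk}|$. It is the limit of its values on truncations to finitely many levels. The function $\|\cdot\|^b$ is subadditive for some $0<b\le1$. For $\beta$ supported on level $j$ we have $\|\beta\|\asymp w_j|\beta_{j\cdot}|_\pi$, uniformly in $j$.

For dyadic shifts, Assumption 1 covers Besov, weak Besov and Triebel–Lizorkin bodies, and the sequences supported on a tree of given size. Assumption 2 covers the $L_2$ norm, all $J_{\sigma\pi u}$ with $0<u\le\infty$, and the Triebel–Lizorkin sequence norms. For $1<\pi<\infty$ and sufficiently regular wavelets, one of the latter is equivalent to the norm of $W^\sigma_\pi$ [17].

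Let $\mathscr Q$ be the set of all laws of $\xi$ with standard normal marginals. Let $\mathscr G_\rho\subset\mathscr Q$ consist of the jointly Gaussian laws whose correlations are at most $\rho$ in absolute value, so that $\mathscr G_0$ is white noise. For $\mathscr P\subset\mathscr Q$ and a Borel estimate $\hat\beta$ set

$$R(\hat\beta,\mathscr F;\mathscr P)=\sup_{\beta\in\mathscr F}\ \sup_{Q\in\mathscr P}\big(E_{\beta,Q}\|\hat\beta-\beta\|^r\big)^{1/r}.$$

The risk in [7] corresponds to $r=2$ and $u=\min(2,\pi)$. For a sequence $t=(t_j)$, or a constant $t$, define

$$\Omega(\mathscr F,t)=\sup\{\|\beta\|:\ \beta\in\mathscr F,\ |\beta_{jk}|\le t_j\text{ for all }j,k\}.$$

### 2.2. *Main Result*

In (2) we allow any real $j_0$, and we use all levels, with no upper cutoff.

**THEOREM 1.** *Let the loss satisfy Assumption 2, and let*

$$K>2\gamma\bar r,\qquad A>\sqrt{K/(2\gamma\underline r)}.$$

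*There is a constant $C$, depending only on $K,A,r$ and the loss, with the following property. Let $v>0$, and let $\hat\beta$ be any estimate with $R(\hat\beta,\{0\};\mathscr Q)\le v$. Define $j_0$ by $w_{j_0}=v\sqrt N$. Then the estimate (2), hard or soft, satisfies*

$$R(\tilde\beta,\mathscr F;\mathscr Q)\le A\,R(\hat\beta,\mathscr F;\mathscr Q)+Cv\tag{3}$$

*for every class $\mathscr F$ obeying Assumption 1. In particular, if $v=R(\hat\beta,\{0\};\mathscr Q)$, then $R(\tilde\beta,\mathscr F;\mathscr Q)\le(A+C)R(\hat\beta,\mathscr F;\mathscr Q)$.*

For Besov losses and fully symmetric classes, it suffices to test the competitor on jointly Gaussian errors.

**THEOREM 2.** *Let the loss be $J_{\sigma\pi u}$, and let $K>2\gamma\bar r$. Suppose that $v=R(\hat\beta,\{0\};\mathscr G_1)$ is finite and positive, and let $w_{j_0}=v\sqrt N$. For every nonempty solid class invariant under all permutations within levels,*

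$$R(\tilde\beta,\mathscr F;\mathscr Q)\le C\,R(\hat\beta,\mathscr F;\mathscr G_1),$$

*where $C$ depends only on $K,r$ and the loss.*

We make four remarks on these statements.

- If $r=\pi$, then $A$ can be brought arbitrarily close to 1 by taking $K$ close to $\pi(2\sigma+d)\ln2$. Thus (3) is sharp on classes where the competitor's risk is much larger than $v$. We do not identify the best constant in (3) when the two are comparable, or when $r\ne\pi$.
- The slope cannot be lowered. For $r=\pi$, the loss $J_{\sigma\pi\pi}$ and $K\le2\gamma\pi$, the $\pi$th power of the risk of the hard rule at zero dominates a multiple of $\sum_l l^{(\pi-1)/2}=\infty$. For the mean squared error the critical slope is $2d\ln2$. For comparison, Theorem 2 of [7] with Gaussian errors asks for $K>32d\ln2$.
- Some restriction on the classes is needed, since a constant estimate has zero risk at one point.
- Dependence is essential. By Theorem 3 with $\rho=0$, both theorems fail if the competitor is judged under white noise alone.

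## 3. APPLICATIONS

### 3.1. *Adaptation on Besov Balls*

Let $\mathscr B_s=\{\beta:J_{spq}(\beta)\le L\}$, where $0<p,q\le\infty$. Put $\bar p=\min(p,\pi)$. We work in the dense zone

$$\bar p(2s+d)>\pi(2\sigma+d),\tag{4}$$

which for $p\le\pi$ is the zone $\varepsilon>0$ of [7]. The minimax rate there is

$$\varphi_N(s)=L^{(2\sigma+d)/(2s+d)}N^{-(s-\sigma)/(2s+d)}.$$

An estimate that adapts to a smoother ball has a small risk at zero. For $N^{-1/2}\le v\le\varphi_N(s)$ we therefore consider

$$R_N^*(v)=\inf\{R(\hat\beta,\mathscr B_s;\mathscr P_1):\ R(\hat\beta,\{0\};\mathscr P_0)\le v\}.$$

Set

$$D=r\ln\frac{\varphi_N(s)}{v},\qquad H=\frac d{2s+d}\ln(L^2N).$$

We treat three cases, each with its own effective threshold $\mu$.

| Case | $\mathscr P_0$ | $\mathscr P_1$ | $\mu$ |
|---|---|---|---|
| (a) | $\mathscr Q$ | $\mathscr Q$ | $\sqrt{2D}$ |
| (b) | $\mathscr G_\rho$ | $\mathscr G_\rho$ | $\sqrt{2\rho D}$ |
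| (c) | $\mathscr Q$ | $\mathscr G_0$ | $\sqrt{2H+2D}-\sqrt{2H}$ |

The estimates depend on $\rho\in[0,1]$ and on numbers $\lambda_j\ge1$. On level $j$ let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the ordered values of $\sqrt N|y_{jk}|$, and put

$$\ell_m=\sqrt{\ln(en_j/m)},\qquad t_m=\big(\sqrt\rho+2/\sqrt m\big)\lambda_j+9\ell_m.$$

Let $\hat m$ be the largest $m$ with $y_{(m)}>t_m$, or 0 if there is none. The *rank rule* keeps the $\hat m$ observations largest in modulus and sets the others to zero. The *gated rule* is the rank rule with $\rho=0$, except that the whole level is set to zero if $y_{(1)}\le\sqrt{2\ln n_j+\lambda_j^2}$.

We use the rank rule in (a), with $\rho=1$, and in (b). We use the gated rule in (c). In all three cases

$$\lambda_j=1+\sqrt{2\gamma r(j-j_0)_+},\qquad w_{j_0}=v\sqrt N/C_0,\tag{5}$$

where $C_0$ depends only on $r$ and the loss.

**THEOREM 3.** *Suppose that Assumption 2 and (4) hold. In each of the cases (a)–(c), for large $N$ and uniformly in $v$ and $\rho$,*

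$$R^*_N(v)\asymp\varphi_N(s)\,(1+\mu^2)^{(s-\sigma)/(2s+d)}.\tag{6}$$

*If $\mu\to\infty$, then*

$$R^*_N(v)=(1+o(1))\,\Omega\big(\mathscr B_s,\mu/\sqrt N\big).\tag{7}$$

*Both bounds are attained by the estimates above, which for given $v$ do not depend on $s,p,q,L$.*

Let $Q_\rho^*$ be the law of $\xi_{jk}=\sqrt\rho\,Z_j+\sqrt{1-\rho}\,Z_{jk}$, where all the $Z$'s are independent standard normal variables.

**COROLLARY.** *Under the conditions of Theorem 3, let $s^*>s$.*

(i) *If $R(\hat\beta,\mathscr B_{s^*};\mathscr Q)=O(\varphi_N(s^*))$, then for large $N$*

$$R(\hat\beta,\mathscr B_s;\mathscr G_0)\ge c\,\varphi_N(s)(\ln N)^{(s-\sigma)/(2s+d)}.$$

(ii) *The same implication holds when both risks are computed under the single known law $Q^*_\rho$, for any fixed $\rho>0$.*

(iii) *One estimate can attain both $\varphi_N(s)$ on $\mathscr B_s$ and $\varphi_N(s^*)$ on $\mathscr B_{s^*}$, up to constants and uniformly over $\mathscr G_{\rho_N}$, if and only if $\rho_N\ln N=O(1)$.*

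*Comments.* For the mean squared error and $v=N^{-1/2}$ we have $D=H$. The three values of $\mu$ are then $1$, $\sqrt\rho$ and $\sqrt2-1$ times $\sqrt{2H}$, the universal threshold of the critical level. If also $p=q=\infty$, then (7) reads

$$R_N^*(v)^2\sim\sum_jn_j\min\big(\mu^2/N,\ L^22^{-j(2s+d)}\big).$$

The difference of square roots in (c) has the same origin as in the detection boundary of the maximum test [8].

### 3.2. *Adaptation in Probability*

The lower bounds above use rare events. For linear functionals, the cost of adaptation is known to depend on whether errors are measured in mean or in probability [6]. In our problem the second criterion reduces the cost but does not remove it. Put

$$\bar\varphi_N(s)=\varphi_N(s)(\ln\ln N)^{(s-\sigma)/(2s+d)}.$$

**THEOREM 4.** *Let Assumption 2 hold, let $s_1<s_2$ satisfy (4), and fix $0<\rho\le1$. For some $c>0$,*

$$\liminf_{N\to\infty}\ \inf_{\hat\beta}\ \sup_{s_1\le s\le s_2}\ \sup_{\beta\in\mathscr B_s}P_{\beta,Q_\rho^*}\big(\|\hat\beta-\beta\|>c\bar\varphi_N(s)\big)\ge\frac12.$$

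*Conversely, the rank rule with parameter 1 and $\lambda_j=2\sqrt{\ln(j+\ln N)}$ has error at most $C\bar\varphi_N(s)$ with probability tending to one, uniformly in $s\in[s_1,s_2]$, $\beta\in\mathscr B_s$ and $Q\in\mathscr Q$.*

### 3.3. *Density Estimation*

In [7], independence of the sample serves only to obtain moment and deviation bounds for each empirical coefficient. Such bounds do not permit free adaptation.

Put $S_j=N^{-1/2}\max_k\|\psi_{jk}\|_\infty$. Let $\mathscr S_N$ be the set of exchangeable laws of $(X_1,\dots,X_N)$, with uniform marginals on $[0,1]^d$, such that for all $j,k$ and $t>0$

$$P\Big(\Big|N^{-1/2}\sum_i\psi_{jk}(X_i)\Big|>t\Big)\le3\exp\Big(-\frac{t^2}{16(1+tS_j)}\Big).\tag{8}$$

**PROPOSITION.** *Let $s,c>0$, and suppose that $E\|\hat g-1\|_2^2\le N^{-2s/(2s+d)-c}$ under every law in $\mathscr S_N$. For large $N$ there is a density $g\le2$, with wavelet coefficients in $\mathscr B_s$, such that on independent observations from $g$*

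$$E\|\hat g-g\|_2^2\ge c'(\ln N/N)^{2s/(2s+d)},$$

*where $c'>0$ does not depend on $N$ or $\hat g$.*

## 4. PROOFS OF THEOREMS

In Sections 4.1–4.4 we multiply the data, the classes, the estimates and $v$ by $\sqrt N$. The model becomes $y=\theta+\xi$ with $\theta\in\Theta$, and we write $\Omega(t)=\Omega(\Theta,t)$. The constants $c,C$ may change from line to line.

Decreasing $b$, we may assume $b\le\underline r$. For a random sequence $X$ put $[X]=(E\|X\|^r)^{1/r}$. By Minkowski's inequality $[\cdot]^b$ is subadditive, also over infinitely many levels. Suppose that $X$ is supported on level $j$ and $|X_k|\le x_k|Z_k|$ with $x$ nonrandom. Minkowski's inequality in $L_{\bar r/\pi}$ gives

$$[X]\le Cw_j|x|_\pi\max_k(E|Z_k|^{\bar r})^{1/\bar r}.\tag{9}$$

For a standard normal $Z$ we have $P(|Z|>t)\le e^{-t^2/2}$ and

$$h(t):=\big(E|Z|^{\bar r}1_{|Z|\ge t}\big)^{1/\bar r}\le C(1+t)e^{-t^2/(2\bar r)}.$$

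Comparing densities, for $x,T\ge0$ we also have the inequality of measures

$$P(x+Z\in\cdot\,,\ Z\le T)\le e^{Tx+x^2/2}\,P(Z\in\cdot).\tag{10}$$

We pass from $b$th powers to first powers by $(x^b+y^b)^{1/b}\le(1+\eta)x+C_\eta y$.

### 4.1. *Proof of Theorem 1*

Here $w_{j_0}=v$.

**LEMMA 1.** *If $\Theta$ is solid and $K>2\gamma\bar r$, then $R(\tilde\theta,\Theta;\mathscr Q)\le(1+\eta)\Omega(\lambda)+C_\eta v$ for every $\eta>0$.*

*Proof.* For one coordinate let $e=\delta(\theta+\xi,\lambda)-\theta$. We claim that

$$|e|\le\min(|\theta|,\lambda)+|\xi|.\tag{11}$$

If $|y|<\lambda$, then $|e|=|\theta|\le\lambda+|\xi|$. If $y\ge\lambda$, the hard rule gives $e=\xi$. The soft rule gives $e=\xi-\lambda$, which lies between $-\min(|\theta|,\lambda+|\xi|)$ and $|\xi|$. The case $y\le-\lambda$ is symmetric.

Take $\eta$ so small that $(1-\eta)^2K>2\gamma\bar r$. If $|\theta|\le\eta\lambda$ and $|\xi|<(1-\eta)\lambda$, then $|e|=|\theta|$. Together with (11) this gives

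$$|e|\le(1+\eta)\min(|\theta|,\lambda)+|\xi|1_{|\xi|>\eta^2\lambda}1_{|\theta|>\eta\lambda}+|\xi|1_{|\xi|\ge(1-\eta)\lambda}.\tag{12}$$

Fix a large $l_0$. By (9) and (11), the levels $j\le j_0+l_0$ contribute at most $C(l_0)v^b$ to $[e]^b$. On the other levels we use (12). Its first term has norm at most $(1+\eta)\Omega(\lambda)$.

Since $1_{|\theta|>\eta\lambda}\le\min(|\theta|,\lambda)/(\eta\lambda)$, the second term contributes at most

$$C\,\Omega(\lambda)^b\sum_{j>j_0+l_0}\Big(\frac{h(\eta^2\lambda_j)}{\eta\lambda_j}\Big)^b\le\eta\,\Omega(\lambda)^b$$

for $l_0$ large enough. The third contributes at most $C\sum_{j>j_0}\big(w_jh((1-\eta)\lambda_j)\big)^b\le Cv^b$, by the choice of $\eta$. As $\eta$ is arbitrarily small, the lemma follows. ■

**LEMMA 2.** *Let $Y$ be a random sequence, $U$ an event and $M\ge1$. Suppose that $P(Y_{jk}\in\cdot\,,U)\le M\,P(Z\in\cdot)$ for all $j,k$. Then $P(Y\in\cdot\,,U)\le MQ$ for some $Q\in\mathscr Q$.*

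*Proof.* Let $\nu=M^{-1}P(Y\in\cdot\,,U)$ have mass $\omega$ and marginals $\nu_{jk}$. If $\omega=1$, take $Q=\nu$. Otherwise take

$$Q=\nu+(1-\omega)\bigotimes_{j,k}\frac{P(Z\in\cdot)-\nu_{jk}}{1-\omega}.\qquad■$$

**LEMMA 3.** *Let $\tau_j=\sqrt{2\gamma\underline r(j-j_0)_+}$. If $\Theta$ obeys Assumption 1 and $R(\hat\theta,\{0\};\mathscr Q)\le v$, then for every $\eta>0$*

$$\Omega(\tau)\le(1+\eta)R(\hat\theta,\Theta;\mathscr Q)+C_\eta v.$$

*Proof.* Let $\eta<1/2$, and choose $T>0$ with $P(Z>T)\le\eta$. Consider a finitely supported $\theta\in\Theta$ which vanishes for $j\le j_0+l_0$ and satisfies $0\le\theta_{jk}\le(1-\eta)\tau_j$. Put $\Lambda=\|\theta\|/v$. We show that for suitable $l_0$ and $\Lambda_0\ge1$, depending only on $\eta,r$ and the loss, $\Lambda\ge\Lambda_0$ implies

$$R(\hat\theta,\Theta;\mathscr Q)\ge(1-2\eta)^{1/r}(1-\eta^b)^{1/b}\|\theta\|.\tag{13}$$

This suffices. Indeed, any sequence in the definition of $\Omega(\tau)$ is brought to this form by taking moduli, truncating, multiplying by $1-\eta$ and deleting the levels $j\le j_0+l_0$. The deleted part has norm at most $C(l_0)v$.

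Let $\epsilon_j$ be the fraction of coordinates on level $j$ with $\theta_{jk}>1$. Then

$$\epsilon_j\le\epsilon_j^{\underline r/\pi}\le|\theta_{j\cdot}|_\pi^{\underline r}\le C(\|\theta\|/w_j)^{\underline r}.$$

For $j>j_0$ we have $e^{\tau_j^2/2}=(w_j/v)^{\underline r}$, so $\epsilon_je^{\tau_j^2/2}\le C\Lambda^{\underline r}$. Hence on every level

$$\frac1{n_j}\sum_ke^{T\theta_{jk}+\theta_{jk}^2/2}\le e^{T+1/2}+C\Lambda^{\underline r}\sup_{i>j_0+l_0}e^{T\tau_i-\eta\tau_i^2/2}\le\eta^{r+1}\Lambda^r=:M,\tag{14}$$

provided $l_0$ and then $\Lambda_0$ are chosen large.

On the finitely many levels that carry $\theta$, the group $G$ acts as a finite group. Let $g$ be a uniform element of it, independent of $Z$, and put

$$Y_{jk}=(g\theta)_{jk}+Z\quad\text{for all }j,k.$$

Given $g$, this is an observation of $g\theta\in\Theta$ with a noise law in $\mathscr Q$. By transitivity, $(g\theta)_{jk}$ is a uniformly chosen entry of $\theta_{j\cdot}$. So (10), (14) and Lemma 2 provide $Q\in\mathscr Q$ with $P(Y\in\cdot\,,Z\le T)\le MQ$.

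Now $Q$ is a possible law of the data when the signal is zero. By Markov's inequality,

$$P\big(\|\hat\theta(Y)\|>\eta\|\theta\|,\ Z\le T\big)\le M(\eta\Lambda)^{-r}=\eta.$$

Since $\|g\theta\|=\|\theta\|$, with probability at least $1-2\eta$ we have $\|\hat\theta(Y)-g\theta\|^b\ge(1-\eta^b)\|\theta\|^b$. This proves (13). ■

Finally, $\lambda_j=\kappa\tau_j$ with $\kappa=\sqrt{K/(2\gamma\underline r)}>1$, and solidity gives $\Omega(\lambda)\le\kappa\,\Omega(\tau)$. Lemmas 1 and 3 with $(1+\eta)^2\kappa\le A$ yield (3). The last assertion holds because $0\in\Theta$. ■

### 4.2. *Proof of Theorem 2*

**LEMMA 4.** *Let $x>0$ and $0\le\theta_{jk}\le x\sqrt\rho$. There is $Q\in\mathscr G_\rho$ such that, for every event $\mathscr E$ and $T\ge0$,*

$$P_{\theta,Q}(\mathscr E)\le e^{-T^2/2}+e^{Tx+x^2/2}P_{0,Q}(\mathscr E).$$

*If $\theta$ is constant on one level and zero elsewhere, one can take $Q=Q^*_\rho$.*

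*Proof.* Put $c_{jk}=\theta_{jk}/x$ and $\xi_{jk}=c_{jk}Z+\sqrt{1-c_{jk}^2}\,Z_{jk}$. Adding $\theta$ replaces $Z$ by $Z+x$, so (10) applies. In the second case, adding $\theta$ shifts one $Z_j$ by at most $x$. ■

Write $R=R(\hat\theta,\Theta;\mathscr G_1)$, so that $R\ge v$. Let $\theta\in\Theta$ be finitely supported with $0\le\theta_{jk}\le\lambda_j$. By Lemma 1 it is enough to prove $\|\theta\|\le CR$ when $\Lambda=\|\theta\|/v$ exceeds a large constant.

Let $\theta_{j(m)}$ be the $m$th largest entry on level $j$. If it exceeds 1, then $w_j(m/n_j)^{1/\pi}\le\|\theta\|$. Since $\lambda_j^2=(K/\gamma)\ln_+(w_j/v)$, in all cases $\theta_{j(m)}\le C(\sqrt{\ln\Lambda}+\ell_m)$. Put

$$x=\sqrt{r\ln\Lambda},\qquad M_m=\big\lceil\tfrac14\sqrt{n_j/m}\,\big\rceil,$$

$$\theta'=\min(\theta,x),\qquad \theta''_{j(m)}=\min\Big(\theta_{j(m)},\sqrt{\tfrac12\ln(2M_m)}\Big).$$

As $\ell_m^2\le C\ln(2M_m)$, we have $\theta\le C(\theta'+\theta'')$. Thus one of the two sequences has norm at least $c\|\theta\|$.

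Suppose it is $\theta'$. Apply Lemma 4 with $\rho=1$, $T=2$ and $\mathscr E=\{\|\hat\theta\|^b>\|\theta'\|^b/2\}$. Since $P_{0,Q}(\mathscr E)\le C\Lambda^{-r}$, for large $\Lambda$

$$P_{\theta',Q}(\mathscr E)\le e^{-2}+Ce^{2x}\Lambda^{-r/2}\le\tfrac12.$$

Hence $R\ge c\|\theta'\|$.

For $\theta''$ we use white noise. Its ranked entries are nonincreasing, so deleting the ranks $m>\lceil n_j/4\rceil$ changes its norm by at most a constant factor. To the remaining ranks assign disjoint blocks of $M_m$ coordinates. There is room for them: all $M_m$ equal 1 if $n_j\le16$, and otherwise their sum is at most $n_j/2+n_j/4+1$.

In each block, independently, place one entry of size $\vartheta=\theta''_{j(m)}$, with uniform position and sign. The resulting signal belongs to $\Theta$. Each of the $2M_m$ likelihood ratios of a block with respect to pure noise has second moment $e^{\vartheta^2}$. Bound their maximum by the square root of the sum of their squares. It follows that any rule identifies the position and sign with probability at most

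$$(2M_m)^{-1}\big(2M_me^{\vartheta^2}\big)^{1/2}\le2^{-1/4}.$$

Let $S$ be the set of ranks whose blocks contain an error of size at least $\vartheta/2$. Each retained rank lies in $S$ with probability at least $1-2^{-1/4}$, and the loss is at least $\|\theta''1_S\|/2$. Take $b\le\min(1,r,\pi,u)$. The function $z\mapsto\|z^{1/b}\|^b$ is convex on nonnegative sequences, so Jensen's inequality gives

$$R^b\ge2^{-b}E\|\theta''1_S\|^b\ge c\|\theta''\|^b.\qquad■$$

### 4.3. *Proof of Theorem 3 and of the Corollary*

Every $\theta\in\Theta=\sqrt N\mathscr B_s$ satisfies $|\theta_{j\cdot}|_{\bar p}\le a_j$, where $a_j=L\sqrt N\,2^{-j(s+d/2)}$. Define the real number $j_s$ by $a_{j_s}=1$, and put

$$W=w_{j_s}=\sqrt N\varphi_N(s),\qquad \Delta_j=\sqrt{1+|j-j_s|}.$$

Note that $H=j_sd\ln2$ and $\mu^2\le2D=O(\ln N)$.

**LEMMA 5.** *Let $1\le\mu\le L\sqrt N$, and define $j_\mu$ by $a_{j_\mu}=\mu$. Then*

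$$\Omega(\mu)\asymp\mu w_{j_\mu}=W\mu^{2(s-\sigma)/(2s+d)}.$$

*As $\mu\to\infty$, restricting the supremum in $\Omega(\mu)$ to the levels $j\le j_s$ changes it by a factor $1+o(1)$.*

*Proof.* If $\theta\in\Theta$ and $|\theta_{jk}|\le\mu$, then by (4)

$$w_j|\theta_{j\cdot}|_\pi\le w_j\mu\min(1,a_j/\mu)^{\bar p/\pi}\le\mu w_{j_\mu}e^{-c|j-j_\mu|}.$$

Summing $b$th powers gives the upper bound. It also gives the last assertion, because $j_s-j_\mu\to\infty$. For the lower bound take $\theta$ equal to $\mu$ on level $\lfloor j_\mu\rfloor$ and zero elsewhere. ■

We use Gaussian concentration in the following form [3, Chapter 5]. If $F$ is the maximum of finitely many centered jointly Gaussian variables with variances at most $\varsigma^2$, then each of $F-EF$ and $EF-F$ exceeds $\varsigma x$ with probability at most $e^{-x^2/2}$.

On level $j$ let $\xi_{(m)}$ be the $m$th largest $|\xi_{jk}|$, and put

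$$B_j=\{\xi_{(\lceil m/2\rceil)}>t_m-1\text{ for some }m\le n_j\}.$$

**LEMMA 6.** *Let $Q\in\mathscr G_\rho$, or let $\rho=1$ and $Q\in\mathscr Q$. Then $P(B_j)\le2e^{-\lambda_j^2/2}$. Outside $B_j$ we have $\hat m\le2\#\{k:|\theta_{jk}|>1\}$.*

*Proof.* Drop the index $j$. We claim that for $i\le n$

$$P\big(\xi_{(i)}>(\sqrt\rho+i^{-1/2})\lambda+4\ell_i\big)\le(i/n)e^{-\lambda^2/2}.\tag{15}$$

For $\rho=1$ this follows from Markov's inequality, which gives $P(\xi_{(i)}>x)\le(n/i)e^{-x^2/2}$.

For $Q\in\mathscr G_\rho$, let $F\ge\xi_{(i)}$ be the average of the $i$ largest $|\xi_k|$. We have $F\le x+i^{-1}\sum_k(|\xi_k|-x)_+$, and the choice $x=\sqrt2\ell_i$ gives $EF\le2\ell_i$. Moreover, $F$ is the maximum of the signed averages of $i$ coordinates. Their variances are at most $\min(1,\rho+1/i)$. Concentration with $x=\lambda+2\ell_i$ proves (15).

Given $m$, let $i$ be the largest power of 2 not exceeding $\lceil m/2\rceil$. Then $i>m/4$ and $\ell_i\le2\ell_m$, so the threshold in (15) is at most $t_m-1$. Summing (15) over the powers of 2 bounds $P(B)$.

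Outside $B$, if $\hat m\ge1$, fewer than $\lceil\hat m/2\rceil$ errors exceed $t_{\hat m}-1$ in modulus. All $\hat m$ selected observations exceed $t_{\hat m}$, so at least half of them have $|\theta_k|>1$. ■

Put $\mu_j=\sqrt\rho\lambda_j$ for the rank rule, and $\mu_j=\sqrt{2\ln n_j+\lambda_j^2}-\sqrt{2\ln n_j}$ for the gated rule.

**LEMMA 7.** *Consider the rank rule under a law allowed in Lemma 6, or the gated rule under white noise. Suppose that*

$$\lambda_j^2\le C(1+j+j_s),\qquad \mu_j\le\mu+C\Delta_j.\tag{16}$$

*For $\theta\in\Theta$ the error $e$ satisfies*

$$|e_{jk}|\le\min(|\theta_{jk}|,\mu)+X_{jk}+|\xi_{jk}|1_{B_j},\qquad [X]\le CW.$$

*Proof.* Fix a level and number its coordinates so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Let $m(k)$ be the rank of $|y_k|$, and put

$$\zeta_k=C\Delta_j+2\lambda_j/\sqrt{m(k)}+9\ell_{m(k)}+|\xi_k|+\zeta_k'.$$

For the rank rule, $\zeta'_k=0$. For the gated rule,

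$$\zeta'_k=\big(\sqrt{2\ln n_j}-F_k\big)_+,\qquad F_k=\max_{i\le k}\operatorname{sign}(\theta_i)\xi_i,$$

with $\operatorname{sign}0=1$.

Every coordinate that is set to zero satisfies $|\theta_k|\le\mu+\zeta_k$. Indeed, either $|y_k|\le t_{m(k)}$, or the gate is closed and $|\theta_k|+F_k\le\sqrt{2\ln n_j+\lambda_j^2}$.

For each $z\ge2$,

$$(E|\zeta|_z^z)^{1/z}\le C_z\Delta_j.\tag{17}$$

To see this, note that the ranks run through $1,\dots,n_j$. The second term of $\zeta$ therefore has $|\cdot|_z$-norm at most $2\lambda_j((1+\ln n_j)/n_j)^{1/z}$, and $\lambda_j\le C\sqrt{1+j}\,\Delta_j$ by (16). The average of $\ell_m^z$ is at most $\int_0^1\ln^{z/2}(e/x)\,dx$. Finally,

$$\zeta_k'\le\sqrt2\ell_k+\big(\sqrt{2\ln k}-F_k\big)_+.$$

The last term has bounded moments, by concentration and the classical bound $EF_k\ge\sqrt{2\ln k}-C$ for independent normal variables.

The asserted inequality for $e$ now holds with

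$$X_k=\min(|\theta_k|,\zeta_k)+|\xi_k|1_{k\text{ kept}}1_{B_j^c}.$$

Put $x_k=\max\big(\min(|\theta_k|,1),\,1_{k\text{ kept}}1_{B_j^c}\big)$. Since $\zeta_k\ge1$, we have $X_k\le2x_k\zeta_k$. By Lemma 6, $|x|_{\bar p}\le C\min(1,a_j)$.

By (4) we can choose $\chi$ with $(2\sigma+d)/(2s+d)<\chi<\bar p/\pi$. Then $x_k\le x_k^\chi$, and for $z\ge r$ large enough Hölder's inequality gives $|X|_\pi\le2|x|_{\bar p}^\chi|\zeta|_z$. Using (17) and summing over levels,

$$[X]^b\le C\sum_j\big(w_j\min(1,a_j)^\chi\Delta_j\big)^b\le CW^b.\qquad■$$

*Upper bound.* Let $U_j$ be any events with $P(U_j)\le2e^{-\lambda_j^2/2}$. Split $|\xi_{jk}|$ at the height $\lambda_j\sqrt{\bar r/r}$ and use (9). With $\lambda_j$ from (5),

$$\big[(\xi_{jk}1_{U_j})_{j,k}\big]^b\le C\sum_j\big(w_j\lambda_je^{-\lambda_j^2/(2r)}\big)^b\le(C_0w_{j_0})^b.\tag{18}$$

The series converges because, for $l=j-j_0>0$, the expression in parentheses is at most $w_{j_0}\lambda_j\exp(-\sqrt{2\gamma l/r})$. The constant $C_0$ does not depend on $j_0$, and it is the one used in (5).

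At $\theta=0$ the rank rule vanishes on level $j$ outside $B_j$. The gate opens with probability at most $e^{-\lambda_j^2/2}$ under every $Q\in\mathscr Q$, by the union bound. So in all three cases (18) shows that the risk at zero is at most $v$.

We check (16). Since $v\ge1$, we have $j_0\ge-C$, which gives the first condition. Next, $\gamma r(j_s-j_0)=D+r\ln C_0$, so

$$|\lambda_j-\sqrt{2D}|\le C\Delta_j,\qquad \big|\sqrt{2\ln n_j}-\sqrt{2H}\big|\le C\Delta_j.$$

The second condition follows, in case (c) because $\sqrt{x^2+y^2}-x$ is Lipschitz. Lemma 7 and (18) now give

$$[e]^b\le\Omega(\mu)^b+CW^b.$$

By Lemma 5, and $\Omega(\mu)\le\Omega(1)$ for $\mu\le1$, this is the upper bound in (6) and (7).

*Lower bound.* White noise belongs to $\mathscr P_1$ in every case. Put independent random signs on level $\lfloor j_s\rfloor$. Under white noise, the fraction of coordinates on which an estimate errs by at least 1 has mean at least $P(Z>1)$. Thus every estimate has risk at least $cW$, which settles bounded $\mu$.

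Now let $\mu\to\infty$, and fix $0<\eta<1$. By Lemma 5 there is $\theta\in\Theta$, supported on the levels $j\le j_s$, with

$$0\le\theta_{jk}\le(1-\eta)\mu,\qquad \|\theta\|\ge(1-\eta-o(1))\Omega(\mu).$$

Let $\hat\theta$ satisfy the constraint at zero, and let $\mathscr E=\{\|\hat\theta\|>W\}$. Then $P_{0,Q}(\mathscr E)\le e^{-D}$ for all $Q\in\mathscr P_0$.

In cases (a) and (b) apply Lemma 4 with $x=(1-\eta)\sqrt{2D}$ and $T=\eta\sqrt{2D}$, taking $\rho=1$ in (a). Since $Tx+x^2/2=D-\eta^2D$,

$$P_{\theta,Q}(\mathscr E)\le2e^{-\eta^2D}\le2e^{-\eta^2\mu^2/2}.$$

In case (c) let $\xi$ be white noise and $Y=\theta+\xi$. Put

$$x=(1-\eta)\mu,\qquad T=\sqrt{2H}+\eta\mu,\qquad U=\{\xi_{jk}\le T\text{ for all }k\text{ and }j\le j_s\}.$$

These levels contain at most $2^de^H$ coordinates, so $P(U^c)\le2^de^{-\eta^2\mu^2/2}$. By (10), Lemma 2 applies with $M=e^{Tx+x^2/2}$. Since $T+x=\sqrt{2H+2D}$,

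$$\ln M=H+D-T^2/2\le D-\eta^2\mu^2/2.$$

Therefore

$$P(Y\in\mathscr E)\le P(U^c)+Me^{-D}\le Ce^{-\eta^2\mu^2/2}.$$

In all cases, under a law in $\mathscr P_1$, we have $\|\hat\theta-\theta\|^b\ge\|\theta\|^b-W^b$ with probability $1-o(1)$. As $W=o(\Omega(\mu))$ and $\eta$ is arbitrary, (7) follows. All $o(1)$ terms are controlled by $\mu$ and $\eta$, uniformly in $N$, $v$ and $\rho$, so (6) follows too. ■

*Proof of the Corollary.* In the original units take $v=C\varphi_N(s^*)$, so that $D\asymp H\asymp\ln N$. Case (c) gives (i), and case (b) gives the necessity in (iii). For sufficiency use the rank rule with $v=\varphi_N(s^*)$ on both balls; on the smoother one $D=0$.

For (ii) repeat the lower bound of case (b) with $\eta=1/2$ and $\theta$ equal to $\mu/2$ on level $\lfloor j_\mu\rfloor$ and zero elsewhere. This sequence has norm of order $\Omega(\mu)$, and Lemma 4 allows $Q=Q^*_\rho$. ■

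### 4.4. *Proof of Theorem 4*

Put $x=\frac12\sqrt{\ln\ln N}$ and $\mu=x\sqrt\rho$. Consider the levels $j$ for which the equation $L\sqrt N2^{-j(s+d/2)}=\mu$ has a root $s(j)\in[s_1,(s_1+s_2)/2]$. Their number $M$ is of order $\ln N$. Let $\theta^{(j)}$ equal $\mu$ on level $j$ and zero elsewhere. It lies in $\sqrt N\mathscr B_{s(j)}$, and $\|\theta^{(j)}\|\asymp\sqrt N\bar\varphi_N(s(j))$.

Under $Q^*_\rho$, adding $\theta^{(j)}$ shifts $Z_j$ by $x$. The $\chi^2$ divergence of the uniform mixture of these $M$ laws from the law at zero is therefore at most $(e^{x^2}-1)/M$, which tends to 0.

Consider the event $\{\|\hat\theta\|\le c\sqrt N\bar\varphi_N(s_2)\}$. If it has probability at most $1/2$ at zero, the assertion holds with $s=s_2$. Otherwise it has probability at least $1/2-o(1)$ at some $\theta^{(j)}$. On this event the error is at least $\|\theta^{(j)}\|/2$ for large $N$, since $\bar\varphi_N(s_2)=o(\bar\varphi_N(s(j)))$ uniformly in $j$. This proves the lower bound.

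For the upper bound, (16) holds with $\mu=2\sqrt{\ln(j_s+\ln N)}$, and

$$\sum_jP(B_j)\le2\sum_j(j+\ln N)^{-2}\to0.$$

By Lemma 7 and Markov's inequality, $\|e\|\le2\Omega(\mu)$ with probability tending to one. Lemma 5 gives $\Omega(\mu)\le C\sqrt N\bar\varphi_N(s)$. The constants are uniform in $s$, because one $\chi$ serves all $s\in[s_1,s_2]$. ■

### 4.5. *Proof of the Proposition*

Let $\mu^2=c\ln N$ and $i=\lfloor j_\mu\rfloor$, and put $g_\pm=1\pm\mu N^{-1/2}\sum_k\psi_{ik}$. The coefficients of $g_\pm$ lie in $\mathscr B_s$. Both $\|g_\pm-1\|_2$ and $\|g_\pm-1\|_\infty$ are of order $(\ln N/N)^{s/(2s+d)}$, so for large $N$ these are densities bounded by 2.

Draw the whole sample independently from one of $g_+$, $g_-$ and $1$, chosen with probabilities $\omega/2$, $\omega/2$ and $1-\omega$, where $\omega=e^{-\mu^2}$. This law is exchangeable and has uniform marginals.

Under each component, the statistic in (8) has mean at most $\mu$ in modulus. By Bernstein's inequality it deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(4+4tS_j/3))$. For $t\ge2\mu$, this bound at $t/2$ gives (8). For $t<2\mu$, apply it to the uniform component and use $\omega\le e^{-t^2/4}$ for the other two. Hence the law belongs to $\mathscr S_N$.

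On independent observations from $g_+$ we obtain

$$E\|\hat g-1\|_2^2\le(2/\omega)N^{-2s/(2s+d)-c}=2N^{-2s/(2s+d)}=o(\|g_+-1\|_2^2).$$

The triangle inequality completes the proof with $g=g_+$. ■
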